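# A Short Proof that the Regularized Path Maximizes the Margins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosset, Zhu and Hastie showed that on separable data, the normalized $l_p$-constrained minimizers of the exponential or logistic loss approach the margin maximizing hyper-planes as the constraint is relaxed. We prove this for both losses by one chain of inequalities. The chain is known for the exponential loss. We extend it by comparing each loss with a shift of itself, which removes the need for tail estimates and for a preliminary proof that the minimizer separates the data. One more use of the same chain settles the case of ties: the limit exists and maximizes the whole sorted list of margins lexicographically. This part needs no induction over the margins and no prior construction of the limit.

**Keywords:** boosting, regularized path, margin maximization, lexicographic optimization

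## 1. Introduction and Outline

Boosting builds a classifier $\beta'h(\mathbf x)$ from a finite dictionary $h=(h_1,\dots,h_J)'$. Given training data $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$, put $a_i=y_ih(\mathbf x_i)$, so that $a_i'\beta$ is the margin of observation $i$. Rosset, Zhu and Hastie (2004a), henceforth RZH, study boosting through the path

$$\hat\beta(c)\in\arg\min_{\|\beta\|_p\le c}\ \sum_{i=1}^n \ell(a_i'\beta),\qquad c>0, \tag{1}$$

where $\ell$ is the exponential loss $e^{-z}$ or the logistic loss $\log(1+e^{-z})$.

For separable data, their main result has two parts:

- Every limit point of $\hat\beta(c)/c$ as $c\to\infty$ maximizes the minimal margin among unit vectors. If the maximizer is unique, the normalized path converges to it. This is their Theorem 3.
- If there are several maximizers, the limit still exists, and ties are broken by the second smallest margin, then the third, and so on. They announce this in their footnote 2, under the standing assumption that (1) has a unique solution, and outline an argument in their Appendix B.2.

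We prove both parts, using no result from RZH or from the other papers cited. The method is the following:

> Compare the solution with a feasible separating vector, and cancel the observations on which the two agree. On the remaining observations, the solution's minimal normalized margin trails the competitor's by at most $n/c$.

Section 2 gives the one inequality about the losses that we need. Section 3 proves the first part, where nothing is cancelled, and Section 4 proves the second. Section 5 gives two examples, and Section 6 compares the argument with earlier ones.

### 1.1 Related Work

The shortest earlier argument we know for the first part is that of Nacson et al. (2019, Lemma 3). They bound a sum of exponentials between its largest term and $n$ times that term, and they treat only the exponential loss. For that loss our Section 3 is their argument, and we claim no simplification of this special case. The logistic loss is handled through its tail behavior by RZH, Rosset et al. (2004b), Wei et al. (2019, Theorem 4.1) and Ji et al. (2020, Section 3.1). Reading off a margin by inverting the loss itself, as we do, is the idea behind the smoothed margin used by Ji and Telgarsky (2021), among others.

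For the second part the closest work is Abernethy et al. (2024). They prove lexicographic convergence for the exponential loss on all "stable" sets, and show that polytopes are stable. Related limit theorems are older. They occur in Chebyshev approximation (Descloux, 1963), in penalty methods (Cominetti and San Martín, 1994; Auslender et al., 1997) and in max-min fair allocation (Mo and Walrand, 2000).

The ingredients of Section 4 come from these sources. Translating a trajectory by a fixed vector and cancelling the unchanged terms is a device from the penalty literature. Our Lemma 5 is a form of property (P) of Brown (1964); see Huotari and Li (1994) for its connection to such limit theorems. Abernethy et al. (2024, Theorem 2) use a midpoint to prove that a lexicographic maximum is unique. Our contribution there is to combine these steps so that one comparison gives existence, uniqueness and convergence together.

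## 2. Margins and Loss Functions

Fix $1\le p\le\infty$ and let $B$ be the closed unit $l_p$ ball of $\mathbb R^J$. Define

$$m(\beta)=\min_i a_i'\beta,\qquad \gamma=\max_{\|\beta\|_p=1}m(\beta).$$

A *margin maximizer* is a unit vector attaining $\gamma$. The data are *separable* when $\gamma>0$. The function $m$ is continuous, and $m(\beta)\le\gamma\|\beta\|_p$ by homogeneity.

For each $c$ choose any solution of (1), and write $u_c=\hat\beta(c)/c$. Thus $u_c$ minimizes $\sum_i\ell(c\,a_i'u)$ over $u\in B$. Limit points always refer to $c\to\infty$, and they exist because $B$ is compact.

Both losses are positive and strictly decreasing on all of $\mathbb R$. We need one further property.

**Proposition 1** *For both losses and all $z\ge0$,*

$$n\,\ell(z)\le\ell(z-n).$$

**Proof** For the exponential loss this says $n\le e^n$. For the logistic loss put $x=e^{-z}\le1$. Multiplying out $(1+x)^n$ gives $1$ and $2^n-1$ further terms, each at most $x$. Hence $(1+x)^n\le1+e^nx$, and we take logarithms. ∎

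## 3. Margin Maximization by the $l_p$-Constrained Path

The following is Theorem 3 of RZH, with a rate added.

**Theorem 2** *Let the data be separable. For both losses and every $c>0$,*

$$m(u_c)\ge\gamma-n/c .$$

*Every limit point of $u_c$ is a margin maximizer. If the margin maximizer is unique, $u_c$ converges to it.*

**Proof** Let $v$ be a margin maximizer. Then

$$\ell\big(c\,m(u_c)\big)\ \le\ \sum_i\ell(c\,a_i'u_c)\ \le\ \sum_i\ell(c\,a_i'v)\ \le\ n\,\ell(c\gamma)\ \le\ \ell(c\gamma-n). \tag{2}$$

The four steps use positivity of $\ell$, optimality of $u_c$, monotonicity of $\ell$, and Proposition 1. Since $\ell$ is strictly decreasing, $c\,m(u_c)\ge c\gamma-n$.

A limit point $u$ therefore satisfies $\gamma\le m(u)\le\gamma\|u\|_p\le\gamma$, so it is a margin maximizer. Finally, a path in the compact set $B$ with only one limit point converges to that point. ∎

**Remark 3** The constant $n$ was chosen for simplicity. If $z\ge\log n$ and $x=e^{-z}$, then $(1+x)^n\le e^{nx}\le1+2nx$. So once $c\gamma\ge\log n$, the same chain gives $m(u_c)\ge\gamma-\log(2n)/c$ for both losses.

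## 4. The Limiting Solution in the Case of Ties

Sort the $n$ margins of each vector in non-decreasing order. We say that $u$ *beats* $v$ if their sorted lists differ and $u$ has the larger entry at the first difference. A *lexicographic maximizer* is a vector of $B$ that no vector of $B$ beats. It maximizes the smallest margin, then the second smallest subject to that, and so on.

**Theorem 4** *Let the data be separable, and let $u$ be a limit point of $u_c$ for either loss. For every $v\in B$, either $a_i'v=a_i'u$ for all $i$, or $u$ beats $v$. In particular, $u$ is a lexicographic maximizer.*

**Proof** Let $S=\{i:a_i'u\ne a_i'v\}$, assume it is non-empty, and write $m_S(\beta)=\min_{i\in S}a_i'\beta$. By Theorem 2, $m(u)>0$. We may assume $m(v)>0$ too, since otherwise $u$ beats $v$ at the first entry.

Restrict $c$ to a sequence tending to infinity along which $u_c\to u$. Our competitor is

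$$w_c=u_c+\tfrac12(v-u)\ \longrightarrow\ w=\tfrac12(u+v).$$

It is feasible by the following lemma, which we prove below.

**Lemma 5** *If $u_c\in B$, $u_c\to u$ and $v\in B$, then $u_c+\frac12(v-u)\in B$ for all large $c$.*

Outside $S$ the vectors $u_c$ and $w_c$ have the same margins, so those terms cancel when we compare their losses. Also $m_S(w_c)>0$ for large $c$, because $m(w)>0$. The chain (2) becomes

$$\ell\big(c\,m_S(u_c)\big)\le\sum_{i\in S}\ell(c\,a_i'u_c)\le\sum_{i\in S}\ell(c\,a_i'w_c)\le n\,\ell\big(c\,m_S(w_c)\big)\le\ell\big(c\,m_S(w_c)-n\big).$$

Thus $m_S(u_c)\ge m_S(w_c)-n/c$, and in the limit $m_S(u)\ge m_S(w)$.

Let $j\in S$ attain $m_S(w)$. The number $a_j'w$ lies strictly between $a_j'u$ and $a_j'v$, and $a_j'w\le m_S(u)\le a_j'u$. So $a_j'v$ is the lower endpoint, and

$$m_S(v)\le a_j'v<a_j'w\le m_S(u). \tag{3}$$

Put $t=m_S(v)$. The margins of $u$ and $v$ agree outside $S$, and by (3) all margins of $u$ in $S$ exceed $t$. Hence the two sorted lists have the same entries below $t$, and $t$ occurs more often in the list of $v$. So $u$ beats $v$. ∎

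**Proof of Lemma** Define $w_c$ and $w$ as above. We may assume $v\ne u$. If $1<p<\infty$, strict convexity of $|\cdot|^p$ gives $\|w\|_p<1$, and the claim follows from $w_c\to w$.

If $p=1$ or $p=\infty$, then $B$ is defined by finitely many linear inequalities $s'\beta\le1$. An inequality that is strict at $w$ holds at $w_c$ for large $c$. One that is tight at $w$ is tight at both $u$ and $v$, and then $s'w_c=s'u_c\le1$. ∎

### 4.1 Implications of Theorem 4

**Corollary 6** *Let the data be separable. Each normalized margin $a_i'u_c$ converges, to a limit that depends neither on the loss nor on the choice of solutions. If (1) has a unique solution for arbitrarily large values of $c$, then the lexicographic maximizer is unique and $u_c$ converges to it.*

**Proof** Fix a limit point $u$. By Theorem 4 every lexicographic maximizer has the same margins as $u$, observation by observation. Every limit point, for either loss, is such a maximizer. Compactness gives the first claim.

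For the second, take $u$ to be a limit point along values of $c$ at which the solution is unique. Let $v$ be any lexicographic maximizer. For large $c$ in this sequence, $u_c+\frac12(v-u)$ is feasible by Lemma 5, and it has the same margins as $u_c$. It is therefore also optimal, which forces $v=u$. In particular, $u$ is the only limit point. ∎

This completes the second part of the result of RZH. It also addresses the question that closes their Appendix B.2, of when the full sorted list of margins can fail to determine the limit. That requires two distinct optimal vectors with identical fitted values on every observation, and it cannot happen under their standing uniqueness assumption.

## 5. Examples

Both examples have $p=1$ and $J=2$.

### 5.1 A Tie Broken by the Second Margin

Take $a_1=(1,1)'$, $a_2=(2,5)'$ and $a_3=(3,2)'$. All entries are positive, so $u_c$ has the form $(t,1-t)'$ with $0\le t\le1$. Such a vector has margins $1$, $5-3t$ and $2+t$, so every one of them is a margin maximizer.

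The first observation dominates the loss but cancels from every comparison. The smaller of the other two margins is largest at $t=3/4$, which by Theorem 4 is the limit for both losses. For the exponential loss, differentiation confirms this: $t=\frac34-\frac{\log3}{4c}$ for $c\ge\frac13\log3$.

### 5.2 A Repeated Dictionary Function

Take $n=1$ and $a_1=(1,1)'$. Every $(t,1-t)'$ with $0\le t\le1$ is a valid choice of $u_c$ for every $c$. The margin is constant, but the coefficients can be chosen to oscillate. So the uniqueness hypothesis in Corollary 6 cannot simply be dropped.

## 6. Discussion

We can now say which steps of the earlier proofs have been removed.

**The minimal margin.** RZH bound the logistic loss above and below by exponentials, prove a comparison lemma for two separating vectors, argue that a limit point separates, and obtain a contradiction on a neighborhood of it. The argument of Nacson et al. (2019) avoids the lemma and the contradiction. To carry it over to the logistic loss by those exponential bounds, one must still show that the solution separates, because the lower bound fails at large negative margins. Proposition 1 is applied only at the competitor, whose margin is known to be positive. So the two-sided comparison and the separation step both disappear, and (2) holds for both losses at every $c$.

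**Ties.** RZH propose to repeat their argument down the list of margins. That recursion does not use the shape of the constraint set, and some use of it is necessary: Abernethy et al. (2024, Theorem 6) give a compact set on which lexicographic convergence fails. The complete treatment of polytopes by Abernethy et al. establishes:

- existence of the lexicographic maximum, by induction (their Theorem 1);
- its uniqueness (their Theorem 2);
- stability of an $n$-stage optimization procedure, through semicontinuity of concave value functions (their Theorem 4);
- near-optimality of the loss minimizer at every stage, and hence convergence (their Lemma 1 and Theorem 5).

Their theory also covers approximate minimizers and other constraint sets, which we do not consider. For the theorem of RZH, Lemma 5 and one use of the chain replace all four steps, and they cover the logistic loss as well.

## 7. Summary and Future Work

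One chain of inequalities proves the margin theorem of RZH. Applied to all observations, it gives margin maximization. Applied to those on which two vectors differ, it gives the tie-breaking rule and the existence of the limit. Our results concern the exact path (1), and we make no claim about Conjecture 2 of RZH, which relates that path to boosting with small steps. It would be interesting to know when the boosting iterates break ties in the same way.

## Appendix A. Exponents Below One

For $0<p<1$ the function $\|\cdot\|_p$ is not a norm, but Theorems 3 and 7 of RZH still make sense, and our method covers them. The proof of Theorem 2 uses only homogeneity and compactness, so it holds unchanged.

Their Theorem 7 concerns the second smallest margin $m_{(2)}$, for $n\ge2$. Let $v$ be any margin maximizer. Since $m(u_c)\le\gamma=m(v)$, the largest term of the first sum in (2) is at least the largest term of the second. Deleting these two terms therefore preserves the inequality between the sums. The chain then gives

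$$m_{(2)}(u_c)\ge m_{(2)}(v)-n/c .$$

By continuity of $m_{(2)}$, every limit point maximizes it among margin maximizers. For the exponential loss, a bound of this form is Theorem 7 of Abernethy et al. (2024).
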